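# A MONOTONICITY RESULT FOR THE CONDITIONAL LOGISTIC REGRESSION ESTIMATOR UNDER REPLICATION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

He and Ouyang (2020) showed that if every observation of a cluster-specific logistic model is replicated $R$ times, the conditional maximum likelihood estimator (CMLE) tends to the ordinary maximum likelihood estimator (MLE) as $R\to\infty$. We describe the whole path of the estimator. We extend the conditional likelihood to all real $R>0$ and all positive weights, and prove that its logarithm remains strictly concave. With one covariate, the CMLE moves monotonically from zero to the MLE on every data set for which the MLE exists. Replicating the data $R>1$ times multiplies a nonzero estimate by a factor strictly between $1$ and $2-1/R$. With any number of covariates, it multiplies a nonzero likelihood ratio statistic by a factor strictly between $R$ and $2R-1$. These constants are sharp. The proofs use an exact representation of the conditional fitted probabilities as a mixture of unconditional fits under trigonometric link functions, together with a maximum principle.

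## 1 Introduction

The data consist of $J$ independent clusters, of sizes $K_1,\dots,K_J$. Individual $k$ of cluster $j$ has covariates $X_{j,k}\in\mathbb R^P$ and a binary outcome $Y_{j,k}$. Given the covariates and the cluster effect $b_j$, the outcomes are modelled as independent with
$$\operatorname{logit}P(Y_{j,k}=1)=X_{j,k}^T\beta+b_j. \tag{1.1}$$
Each individual also carries a weight $m_{j,k}>0$, which is $1$ for unweighted data. We put
$$M_j=\sum_k m_{j,k},\qquad T_j=\sum_k m_{j,k}Y_{j,k},\qquad N=\sum_jM_j,$$
and write $X_j\beta$ for the vector $(X_{j,k}^T\beta)_k$. Clusters with constant outcomes are discarded, so $0<T_j<M_j$. Our two theorems are deterministic and need only the following condition.

**Assumption 1.** For each $\beta\ne0$, some vector $X_j\beta$ is nonconstant. The weighted ordinary likelihood has a finite maximizer.

The rest of this section sets up the estimators and the question. Section 2 states the results and reduces them to two propositions about a single cluster, which are proved in Appendices A and B.

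### 1.1 Ordinary and conditional estimators under replication

Fix a cluster and drop the index $j$. For a vector $\eta\in\mathbb R^K$ of linear predictors, let
$$u(\zeta)=\sum_{k=1}^K m_k\log(1+e^{\eta_k+\zeta})-T\zeta,\qquad |\operatorname{Im}\zeta|<\pi,$$
with principal logarithms. Profiling out the cluster effect produces the term $A_\infty(\eta)=\min_{s\in\mathbb R}u(s)$.

Suppose instead that individual $k$ is copied $Rm_k$ times, these numbers being integers. Conditioning on the outcome total produces the term $A_R(\eta)=R^{-1}\log g_R(\eta)$, where
$$g_R(\eta)=\text{the coefficient of }z^{RT}\text{ in }\prod_{k}(1+e^{\eta_k}z)^{Rm_k}. \tag{1.2}$$
In both cases the average log-likelihood is
$$l_R(\beta)=\frac1N\sum_{j=1}^J\Big[\sum_k m_{j,k}Y_{j,k}X_{j,k}^T\beta-A_{j,R}(X_j\beta)\Big]. \tag{1.3}$$
Its maximizer $\hat\beta_R$ is the CMLE when $R<\infty$, and $\hat\beta_\infty$ is the MLE. Let
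$$\Lambda_R=l_R(\hat\beta_R)-l_R(0).$$
For finite $R$, the likelihood ratio statistic for $\beta=0$ computed from the replicated data is $W_R=2NR\Lambda_R$.

Earlier comparisons mostly concern the two values $R=1$ and $R=\infty$. For matched pairs, $\hat\beta_\infty=2\hat\beta_1$ (Andersen, 1980; Abrevaya, 1997; He and Brumback, 2013). Mantel and Hankey (1975) and Hauck (1984) compare the two estimators for $2\times2$ tables. Graubard and Korn (2011) show that inflating small clusters by survey weights can bias the CMLE. The closest work is He and Ouyang (2020). They prove that $\hat\beta_R\to\hat\beta_\infty$, and their simulated estimates increase with $R$, but they give no comparison at finite $R$.

The coefficient (1.2) is also the normalizing constant of rejective sampling. For that design, Yu (2012) orders the inclusion probabilities by majorization as the sample size varies, and Cesari and Colomboni (2026) prove sharp covariance bounds. Both keep the population fixed. We know of no general result that compares two finite numbers of replications.

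### 1.2 Problem of interest: the path of the CMLE

The number $R$ is the scale of the weights, and neither weights nor scales need be integers. By Cauchy's formula, (1.2) equals
$$g_R(\eta)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{Ru(-q+i\theta)}\,d\theta \tag{1.4}$$
for every real $q$. For fractional exponents the integral in general depends on $q$. We take $q$ to be a weighted quantile of $\eta$, that is, any element of
$$Q(\eta)=\Big\{q:\ \sum_{\eta_k>q}m_k\le T\le\sum_{\eta_k\ge q}m_k\Big\}.$$
This set is either a single value $\eta_k$ or the closed interval between two consecutive values. From now on, (1.4) with $q\in Q(\eta)$ defines $g_R$, and hence $A_R$ and $l_R$, for all real $R>0$ and all positive weights. We show below that the integral is positive and is the same for all $q\in Q(\eta)$.

**Research questions:** Does $\hat\beta_R$ exist for every real $R>0$? Does each increase of $R$ push it farther from zero, whatever the data? By how much can $R$ replications change it?

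### 1.3 A motivating example

Take unweighted discordant pairs with covariate values $1/2$ and $-1/2$. The first member is the case in $n_+$ pairs, and the second in $n_-$ pairs. Here $\eta=(\beta/2,-\beta/2)$ and $0\in Q(\eta)$, so
$$g_R=\frac1\pi\int_0^\pi\{2\cosh(\beta/2)+2\cos\theta\}^R\,d\theta,\qquad 2l_R(\beta)=\varepsilon\beta-\frac1R\log g_R, \tag{1.5}$$
where $\varepsilon=(n_+-n_-)/\{2(n_++n_-)\}$. With $\rho=n_+/n_-$, the estimating equations give
$$\hat\beta_1=\log\rho,\qquad \hat\beta_2=\log\big(\rho-1+\sqrt{\rho^2-\rho+1}\big),\qquad \hat\beta_\infty=2\log\rho .$$

| $\rho$ | $\hat\beta_1$ | $\hat\beta_2$ | $\hat\beta_\infty$ | $\hat\beta_2/\hat\beta_1$ |
|---:|---:|---:|---:|---:|
| 1.1 | 0.095 | 0.143 | 0.191 | 1.499 |
| 2 | 0.693 | 1.005 | 1.386 | 1.450 |
| 5 | 1.609 | 2.150 | 3.219 | 1.336 |
| 20 | 2.996 | 3.651 | 5.991 | 1.219 |
| 1000 | 6.908 | 7.600 | 13.816 | 1.100 |

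Table 1: The effect of duplicating matched pairs.

Unlike $\hat\beta_\infty/\hat\beta_1$, the ratio $\hat\beta_2/\hat\beta_1$ depends on the data. In the table it stays between $1$ and $3/2$. We will prove that these limits hold for all cluster sizes, covariate values and outcomes.

## 2 Main results

**Theorem 1.** *Let the weights be arbitrary positive numbers, and let Assumption 1 hold.*

*(a) For each $R\in(0,\infty]$, the function $l_R$ is continuously differentiable and strictly concave, and has a unique maximizer $\hat\beta_R$. The path $R\mapsto\hat\beta_R$ is continuous on $(0,\infty]$ and tends to $0$ as $R\to0$.*

*(b) If $\hat\beta_\infty=0$, the path is identically zero. Otherwise it is one-to-one and never zero, and $\Lambda_R$ is strictly increasing in $R$.*

*(c) If $P=1$ and $\hat\beta_\infty\neq0$, then $R\mapsto\hat\beta_R/\hat\beta_\infty$ is an increasing bijection from $(0,\infty)$ onto $(0,1)$.*

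**Theorem 2.** *Let the weights be positive integers, let Assumption 1 hold, and let $\hat\beta_\infty\ne0$. For every real $R>1$,*
$$1<\frac{\Lambda_R}{\Lambda_1}<2-\frac1R,\qquad\text{and, if }P=1,\qquad 1<\frac{\hat\beta_R}{\hat\beta_1}<2-\frac1R .$$
*For $1/2<R<1$ all four inequalities are reversed. For each of these values of $R$, none of the constants can be improved.*

**Corollary 1.** *Let the clusters be unweighted and i.i.d., and let them follow (1.1) with parameter $\beta^*\in\mathbb R^P$. Suppose that $\mathbb E\sum_k\|X_{j,k}\|<\infty$ and that $X_j\beta^*$ is nonconstant with positive probability. For each $R\in(0,\infty]$ other than $1$, some neighborhood of $\beta^*$ almost surely contains no maximizer of $l_R$ for all large $J$.*

We add three comments. First, the bound on $\Lambda_R$ says that $RW_1<W_R<(2R-1)W_1$ for $R>1$. Dividing the statistic by the number of replications therefore never undoes the replication. Second, Corollary 1 shows that inconsistency is not confined to large $R$. Under a nonnull effect, every scale other than $1$ is inconsistent, in every dimension.

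Finally, the extension (1.4) is canonical. For integer weights, formula (A.5) below shows that $e^{-RA_\infty}g_R$ extends to a bounded holomorphic function on $\operatorname{Re}R>0$. By Carlson's theorem, such a function is determined by its values at the positive integers. Rescaling then determines $g_R$ for rational weights, and continuity in the weights determines the rest.

We turn to the strategy of the proofs. Define the fitted probabilities of a cluster by
$$\mu_k^R(\eta)=\frac1{m_k}\frac{\partial A_R}{\partial\eta_k}(\eta).$$
We compare these vectors in a weighted, strict form of majorization. For nonconstant $\eta$, an *upper set* is a nonempty proper subset of $\{1,\dots,K\}$ of the form $I=\{k:\eta_k>x\}$. For vectors $a,a'$ with $\sum m_ka_k=\sum m_ka'_k$, write $a\succ a'$ if $\sum_{I}m_ka_k>\sum_Im_ka'_k$ for every upper set $I$. Summation by parts gives
$$a\succ a'\quad\Longrightarrow\quad\sum_km_k\eta_ka_k>\sum_km_k\eta_ka'_k. \tag{2.1}$$

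There are two difficulties. An asymptotic expansion of (1.4) cannot order $\mu^R$ at small $R$. Moreover, for fractional exponents $A_R$ is not in general a log-sum-exp function, so the usual proof of convexity is unavailable. We resolve both by following the steepest descent contour of (1.4) over its whole length.

**Proposition 1.** *Let $m_1,\dots,m_K>0$ and $0<T<M$. The integral (1.4) is positive and does not depend on $q\in Q(\eta)$. For $R\in(0,\infty]$ the following hold.*

*(i) $A_R$ is continuously differentiable and convex. It is strictly convex on every line not parallel to $\mathbf 1=(1,\dots,1)$.*

*(ii) $\mu^R\in[0,1]^K$ and $\sum_km_k\mu^R_k=T$. If $\eta_k=\eta_n$, then $\mu^R_k=\mu^R_n$.*

*(iii) $\mu^R(\eta)$ is continuous in $R\in(0,\infty]$. As $R\to0$ it has a limit $\mu^0(\eta)$, and $\mu^0(\lambda\eta)=\mu^0(\eta)$ for $\lambda>0$.*

*(iv) If $\eta$ is nonconstant and $0<R<S\le\infty$, then $\mu^R(\eta)\succ\mu^S(\eta)$.*

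Part (iv) says that replication flattens the fitted probabilities. The next proposition says that stretching $\eta$ by the factor $2-1/R$ more than compensates.

**Proposition 2.** *Suppose also that $T$ and the $m_k$ are integers and that $\eta$ is nonconstant. Put $c=2-1/R$. Then $\mu^R(c\eta)\succ\mu^1(\eta)$ for $1<R<\infty$, and $\mu^1(\eta)\succ\mu^R(c\eta)$ for $1/2<R<1$.*

Like He and Ouyang, we also use the following fact (Andersen and Gill, 1982, Corollary II.2). If finite concave functions on $\mathbb R^P$ converge pointwise to a finite function with a unique maximizer, then their maximizers converge to it.

*Proof of Theorem 1.* Smoothness and strict concavity follow from Proposition 1(i) and Assumption 1. With $\eta_j=X_j\beta$, put
$$D_R(\beta)=\beta^T\nabla l_R(\beta)=\frac1N\sum_{j,k}m_{j,k}\,\eta_{j,k}\{Y_{j,k}-\mu^R_{j,k}(\eta_j)\},$$
$$\tilde l_R(\beta)=l_R(\beta)-l_R(0)=\int_0^1\frac{D_R(\lambda\beta)}{\lambda}\,d\lambda. \tag{2.2}$$
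The last integrand is bounded uniformly in $R$ and $\lambda$. By Proposition 1 and (2.1), for $\beta\ne0$ both $D_R(\beta)$ and $\tilde l_R(\beta)$ are continuous and strictly increasing in $R\in(0,\infty]$. As $R\to0$, $\tilde l_R$ converges pointwise to a finite, positively homogeneous function $\tilde l_0$.

The function $\tilde l_\infty$ is strictly concave and has a maximizer, so it tends to $-\infty$ as $\|\beta\|\to\infty$. Since $\tilde l_R\le\tilde l_\infty$, the same holds for every $R\ge0$. Hence $\hat\beta_R$ exists for $R>0$. By homogeneity, $\tilde l_0(\beta)<0$ for $\beta\ne0$, so $0$ is the unique maximizer of $\tilde l_0$. The fact quoted above completes (a).

By Proposition 1(ii), $\mu^R(0)=(T/M)\mathbf 1$, so $\nabla l_R(0)$ does not depend on $R$. Thus the $\hat\beta_R$ are all zero or all nonzero. In the second case, for $R<S$,
$$\Lambda_R<\tilde l_S(\hat\beta_R)\le\Lambda_S,\qquad D_S(\hat\beta_R)>D_R(\hat\beta_R)=0 .$$
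The second relation gives $\hat\beta_S\ne\hat\beta_R$, which proves (b). If $P=1$, it says that $l_S'(\hat\beta_R)$ has the sign of $\hat\beta_R$. Concavity then gives $\hat\beta_S/\hat\beta_R>1$, and (c) follows from (a). ∎

*Proof of Theorem 2.* The comparisons with $1$ are contained in Theorem 1. Let $R>1$ and $c=2-1/R$. For $\beta\neq0$, Proposition 2, (2.1) and (2.2) give
$$D_R(c\beta)<cD_1(\beta),\qquad \tilde l_R(c\beta)<c\,\tilde l_1(\beta). \tag{2.3}$$
Taking $\beta=\hat\beta_R/c$ gives $\Lambda_R<c\Lambda_1$. Taking $\beta=\hat\beta_1$ gives $D_R(c\hat\beta_1)<0$, which for $P=1$ means $\hat\beta_R/\hat\beta_1<c$. For $1/2<R<1$, both inequalities in (2.3) are reversed, and $\beta=\hat\beta_1$ gives both claims.

To see that the constant $1$ is sharp, multiply all weights by an integer $n$. The two ratios become $\Lambda_{nR}/\Lambda_n$ and $\hat\beta_{nR}/\hat\beta_n$, which tend to $1$ as $n\to\infty$.

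For the constant $c$, use the matched pairs of (1.5). As $\beta\to0$, the integral $g_r$ in (1.5) tends to $\Gamma(2r+1)/\Gamma(r+1)^2$ for every exponent $r>-1/2$. Hence, for $R>1/2$,
$$\frac1R\frac{d}{d\beta}\log g_R=\sinh(\beta/2)\,\frac{g_{R-1}}{g_R}\sim\frac\beta2\cdot\frac{R}{2(2R-1)}=\frac\beta{4c}.$$
As $\varepsilon\to0$ we obtain $\hat\beta_R\sim4c\varepsilon$ and $\Lambda_R\sim c\varepsilon^2$. Since $c=1$ at $R=1$, both ratios tend to $2-1/R$. ∎

*Proof of Corollary 1.* Let $f_j$ be the contribution of cluster $j$ to $N\tilde l_R$, with $f_j=0$ for a discarded cluster. It vanishes at $0$ and has Lipschitz constant at most $\sum_k\|X_{j,k}\|$. Put $\eta=X_j\beta^*$. When $0<T_j<K_j$, we have $\mathbb E(Y_{j,k}\mid X_j,T_j)=\mu^1_{j,k}(\eta)$. Therefore
$$\frac{d}{d\lambda}\mathbb Ef_j(\lambda\beta^*)\Big|_{\lambda=1}=\mathbb E\Big[1\{0<T_j<K_j\}\sum_k\eta_k\{\mu^1_{j,k}(\eta)-\mu^R_{j,k}(\eta)\}\Big].$$
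This is nonzero by Proposition 1(iv) and (2.1). So $\mathbb Ef_j(\beta')>\mathbb Ef_j(\beta^*)$ for some $\beta'$. Apply the strong law to $f_j(\beta')-f_j(\beta^*)$ and to the Lipschitz constants. Almost surely, for large $J$, the value of $\sum_jf_j$ at $\beta'$ exceeds all its values on a fixed ball about $\beta^*$. ∎

## 3 Discussion

The scale of the weights acts on conditional logistic regression as a shrinkage parameter. With one covariate, any value strictly between zero and the weighted MLE is the CMLE for exactly one scale. The normalization of survey weights is thus a substantive choice, and Theorem 2 gives the sharp limits of its effect relative to an integer-weighted analysis. Rounding the weights is unnecessary, since (1.4) gives a concave objective at the cost of one integral per cluster. For fractional weights it should be regarded as a pseudo-likelihood.

The statements about $\hat\beta_R$ for $P=1$ do not extend to single coordinates when $P>1$. Take two copies of a one-covariate data set with $\hat\beta_\infty\neq0$, double the weights of the second, and give them slopes $\gamma_1$ and $\gamma_1+\gamma_2$. The CMLE of $\gamma_2$ is $\hat\beta_{2R}-\hat\beta_R$. It is nonzero and tends to zero at both ends of the path, so it is not monotone.

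# APPENDIX

## Appendix A Proof of Proposition 1

We start from Cauchy's formula and the real saddle point, as He and Ouyang do. Integrating along a whole curve on which the integrand is real is a classical device. Shapiro and Štampach (2019, proof of Theorem 13) use it for constant terms of powers of Laurent polynomials. The additional observation here is that each point of the curve fits the cluster effect under a different link function, and that these links are ordered. Step 5 is modelled on the convexity of the Ronkin function (see Passare and Rullgård, 2004). No result of these papers is needed.

**Step 1: differentiating the integral.** Let $R<\infty$ and $p_k(\zeta)=e^{\eta_k+\zeta}/(1+e^{\eta_k+\zeta})$, so that $\partial u/\partial\eta_k=m_kp_k$ and $u'=\sum m_kp_k-T$. For $f$ in the real span of $1,p_1,\dots,p_K$, define
$$\Phi_f(s,\vartheta)=\int_0^\vartheta\operatorname{Re}[fe^{Ru}](s+i\theta)\,d\theta,\qquad s\in\mathbb R,\quad 0\le\vartheta\le\pi .$$
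By conjugate symmetry, (1.4) equals $\Phi_1(-q,\pi)/\pi$.

For real $x$, the modulus $|1+e^{x+i\theta}|$ is at least $1$ on $[0,\pi/2]$ and at least $\sin\theta$ on $[\pi/2,\pi]$. Hence $|fe^{Ru}|=O((\pi-\theta)^{\alpha-1})$ locally uniformly in $(s,\eta)$, where $\alpha=\min(1,Rm_1,\dots,Rm_K)>0$. By dominated convergence, $\Phi_f$ is continuous in $(s,\vartheta,\eta)$, and $\Phi_1(s,\pi)$ is $C^1$ in $(s,\eta)$.

For $\vartheta<\pi$ we have
$$\Phi_f(s,\vartheta)=\operatorname{Im}\int_0^{s+i\vartheta}fe^{Ru}\,d\zeta,\qquad \partial_s\Phi_f(s,\vartheta)=\operatorname{Im}[fe^{Ru}](s+i\vartheta), \tag{A.1}$$
because the integrand is holomorphic in the strip and real on the real axis. Suppose $-s$ is interior to $Q(\eta)$, and let $\vartheta\to\pi$. Then $f$ has a real limit and $\operatorname{Im}u\to\pi(\sum_{\eta_k>-s}m_k-T)=0$, locally uniformly in $s$. So $\Phi_f(-q,\pi)$ is the same for all $q\in Q(\eta)$.

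The function $e^{Ru}$ extends continuously to $\operatorname{Im}\zeta=\pi$ and vanishes at the points $-\eta_k+i\pi$. Hence $\partial_s\Phi_1(-q,\pi)=0$ for every $q\in Q(\eta)$, endpoints included. The quantile $\max Q(\eta)$ is a Lipschitz function of $\eta$, so its variation contributes nothing to first order. Thus $g_R$ is $C^1$, with
$$\pi\,\partial g_R/\partial\eta_k=Rm_k\Phi_{p_k}(-q,\pi),\qquad q\in Q(\eta). \tag{A.2}$$

**Step 2: the steepest descent contour.** For $0<\theta<\pi$, let $F_\theta(x)=\theta^{-1}\arg(1+e^{x+i\theta})$. This extends smoothly to $\theta=0$, with $F_0(x)=e^x/(1+e^x)$. Apply the law of sines to the triangle with vertices $0$, $1$ and $1+e^{x+i\theta}$. It shows that $F_\theta$ is a bijection from $\mathbb R$ onto $(0,1)$ whose inverse is the link function
$$L_\theta(a)=\log\frac{\sin(a\theta)}{\sin((1-a)\theta)},\qquad L_\theta'(a)=\theta\cot(a\theta)+\theta\cot((1-a)\theta)>0. \tag{A.3}$$
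Here $L_0$ is the logit. There is therefore a unique $s(\theta)$, smooth in $(\theta,\eta)$ for $0\le\theta<\pi$, such that
$$a_k(\theta):=F_\theta(\eta_k+s(\theta))\quad\text{satisfies}\quad\sum_km_ka_k(\theta)=T. \tag{A.4}$$
Put $\zeta(\theta)=s(\theta)+i\theta$. By (A.4), $h(\theta):=u(\zeta(\theta))$ is real. At $\theta=0$, (A.4) says that $u'(s(0))=0$, so $h(0)=A_\infty$ and $a(0)=\mu^\infty$.

For $0<\theta<\pi$, each $p_k$ has positive imaginary part, and hence so does $u'$. Since $u'=h'/(s'+i)$ on the contour, we get $h'=-(1+s'^2)\operatorname{Im}u'<0$.

As $\theta\to\pi$, $F_\theta(x)$ tends to $1$ for $x>0$ and to $0$ for $x<0$. So $\sum m_kF_\theta(\eta_k-q)$ is eventually below $T$ if $q>\max Q(\eta)$, and eventually above $T$ if $q<\min Q(\eta)$. Hence the distance from $-s(\theta)$ to $Q(\eta)$ tends to $0$.

Along a sequence on which $-s(\theta)\to q$, the coordinate $a_k(\theta)$ tends to $1$ if $\eta_k>q$ and to $0$ if $\eta_k<q$. Any remaining coordinates are equal to one another, and (A.4) determines their limit. The resulting vector is the same for every $q\in Q(\eta)$. Thus $a(\pi):=\lim_{\theta\to\pi}a(\theta)$ exists, and it is unchanged when $\eta$ is multiplied by a positive number.

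**Step 3: the mixture representation.** Along the contour,
$$\operatorname{Im}(p_k\,d\zeta)=d\arg(1+e^{\eta_k+\zeta})=d(\theta a_k).$$
So (A.1) gives
$$\Phi_1(s(\vartheta),\vartheta)=\int_0^\vartheta e^{Rh}\,d\theta,\qquad\Phi_{p_k}(s(\vartheta),\vartheta)=\int_0^\vartheta e^{Rh}\,d(\theta a_k).$$
As $\vartheta\to\pi$, the left sides tend to $\Phi_1(-q,\pi)$ and $\Phi_{p_k}(-q,\pi)$, by Steps 1 and 2. In particular,
$$g_R=\frac1\pi\int_0^\pi e^{Rh(\theta)}\,d\theta>0. \tag{A.5}$$

For $t<h(0)$, let $\theta_t=\sup\{\theta<\pi:h(\theta)>t\}$. Substitute $e^{Rh}=R\int_{-\infty}^he^{Rt}dt$ in the two integrals over $[0,\vartheta]$, apply Fubini's theorem, and let $\vartheta\to\pi$ by dominated convergence. With (A.2), this gives
$$\mu^R=\frac{\int_{-\infty}^{h(0)}a(\theta_t)\,\theta_te^{Rt}\,dt}{\int_{-\infty}^{h(0)}\theta_te^{Rt}\,dt}=\mathbb E_R[a(\theta_t)], \tag{A.6}$$
where, under $\mathbb E_R$, the variable $t$ has density proportional to $\theta_te^{Rt}$ on $(-\infty,h(0))$.

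Each vector $a(\theta)$ has the properties listed in (ii), so (ii) follows. The right side of (A.6) is continuous in $R$. As $R\to\infty$, we have $t\to h(0)$ and $\theta_t\to0$ in probability. As $R\to0$, we have $t\to-\infty$ and $\theta_t\to\pi$ in probability. This proves (iii), with $\mu^0=a(\pi)$.

**Step 4: monotonicity.** Let $\eta$ be nonconstant and $0\le\theta<\vartheta<\pi$. Since $x\cot x$ decreases strictly on $[0,\pi)$, (A.3) shows that $L_\theta-L_\vartheta$ is strictly increasing on $(0,1)$. The difference $d_k=a_k(\vartheta)-a_k(\theta)$ has the sign of
$$L_\theta(a_k(\vartheta))-L_\theta(a_k(\theta))=(L_\theta-L_\vartheta)(a_k(\vartheta))+s(\vartheta)-s(\theta).$$
As $k$ varies, the right side is a strictly increasing function of $\eta_k$. So the $d_k$ are not all zero, and they satisfy $\sum m_kd_k=0$. They therefore change sign exactly once, from negative to positive, as $\eta_k$ increases. This gives $a(\vartheta)\succ a(\theta)$.

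For an upper set $I$, the function $\varphi(t)=\sum_Im_ka_k(\theta_t)$ is thus nonincreasing, and strictly decreasing near $h(0)$. By (A.6),
$$\frac d{dR}\sum_{k\in I}m_k\mu_k^R=\operatorname{Cov}_R(\varphi(t),t)<0 .$$
Together with (iii), this proves (iv).

**Step 5: convexity.** At fixed $\theta$, we have $\partial_{\eta_k}h=m_kp_k+u'\,\partial_{\eta_k}s$. Multiply by $\zeta'=s'+i$ and take imaginary parts. Since $u'\zeta'=h'$ is real,
$$\partial_{\eta_k}h=m_k\operatorname{Im}(p_k\zeta')=m_k\,\partial_\theta(\theta a_k).$$
So $H(\theta,\eta):=\int_0^\theta h(\vartheta)\,d\vartheta$ satisfies $\partial_{\eta_k}H=\theta m_ka_k(\theta)$. Differentiating (A.4), we find that its Hessian in $\eta$ is the quadratic form
$$x\mapsto\theta\sum_kv_k(x_k-\bar x)^2,\qquad v_k=m_kF_\theta'(\eta_k+s)>0,\quad\bar x=\frac{\sum v_kx_k}{\sum v_k}.$$
For $0<\theta<\pi$, the function $H(\theta,\cdot)$ is therefore convex, and strictly convex on lines not parallel to $\mathbf 1$. The same computation applied to $\partial_{\eta_k}A_\infty=m_ka_k(0)$ proves (i) for $R=\infty$.

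Because $h$ decreases,
$$G(t,\eta):=\int_0^\pi(h(\theta)-t)_+\,d\theta=\sup_{0\le\theta<\pi}\{H(\theta,\eta)-t\theta\}$$
is convex in $\eta$. By (A.5) and the identity $e^{Rh}=R^2\int_{\mathbb R}(h-t)_+e^{Rt}dt$,
$$g_R(\eta)=\frac{R^2}\pi\int_{\mathbb R}G(t,\eta)e^{Rt}\,dt .$$
Let $\eta-\eta'$ be nonconstant, and let $\bar\eta=(\eta+\eta')/2$. For $t$ in a nonempty open interval, the supremum defining $G(t,\bar\eta)$ is attained at some $\theta\in(0,\pi)$. For these $t$, the strict convexity of $H(\theta,\cdot)$ gives $2G(t,\bar\eta)<G(t,\eta)+G(t,\eta')$. Hence
$$2g_R(\bar\eta)<g_R(\eta)+g_R(\eta'). \tag{A.7}$$

Finally, (1.4) gives
$$A_R(\eta+\lambda\mathbf 1)=A_R(\eta)+\lambda T. \tag{A.8}$$
So adding separate constants to $\eta$ and $\eta'$ leaves $A_R(\eta)+A_R(\eta')-2A_R(\bar\eta)$ unchanged. Choose the constants so that $g_R(\eta)=g_R(\eta')=1$. Then (A.7) shows that this quantity is positive. Since $A_R$ is continuous, (i) follows. ∎

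## Appendix B Proof of Proposition 2

We derive a differential equation for $\mu^R(c\eta)$, show that $\mu^1(\eta)$ satisfies the corresponding strict inequality, and compare the two by a maximum principle. Step 1 extends to real exponents the known formula for joint inclusion probabilities in rejective sampling (Chen, Dempster and Liu, 1994). The leave-two-out use of Newton's inequality in Step 2 is standard; see, for example, Yu (2012).

For $\Delta>0$, put
$$C(x,y,\Delta)=\frac{x(1-y)-e^\Delta y(1-x)}{e^\Delta-1}=\frac{x-y}{e^\Delta-1}-y(1-x). \tag{B.1}$$
Write $\Delta_{kn}=\eta_k-\eta_n$. Let $\partial_I$ denote the derivative in $\eta$ along the indicator vector of $I$.

**Step 1: a differential equation.** We claim that for $0<R<\infty$ and every upper set $I$,
$$\partial_I\sum_{k\in I}m_k\mu_k^R=R\sum_{k\in I}\sum_{n\notin I}m_km_n\,C(\mu_k^R,\mu_n^R,\Delta_{kn}). \tag{B.2}$$
Write $\langle f\rangle=\Phi_f(-q,\pi)/\Phi_1(-q,\pi)$, so that $\mu^R_k=\langle p_k\rangle$. For $\Delta=\Delta_{kn}>0$, partial fractions give $p_kp_n=(e^\Delta p_n-p_k)/(e^\Delta-1)$. Hence
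$$\mu_k^R\mu_n^R-\langle p_kp_n\rangle=C(\mu^R_k,\mu^R_n,\Delta_{kn}).$$

Suppose $\sum_Im_k\le T$, and take $q=\min Q(\eta)$. Then $q<\eta_k$ for all $k\in I$. When the coordinates in $I$ move slightly, $q$ remains in $Q$ and the $p_k$ with $k\in I$ remain bounded on the segment of integration. We may therefore differentiate under the integral sign. For $n\notin I$ this gives
$$\partial_I\mu_n^R=R\sum_{k\in I}m_k\big(\langle p_kp_n\rangle-\mu_k^R\mu_n^R\big).$$
Since $\sum m_k\mu_k^R=T$, (B.2) follows.

If $\sum_Im_k>T$, take $q=\max Q(\eta)$, which exceeds $\eta_n$ for all $n\notin I$. By (A.8), we may lower the coordinates outside $I$ instead of raising those in $I$. The same argument gives $\partial_I\mu_k^R=R\sum_{n\notin I}m_n(\mu^R_k\mu^R_n-\langle p_kp_n\rangle)$ for $k\in I$, and (B.2) follows again.

**Step 2: an inequality at $R=1$.** Let $\mu=\mu^1(\eta)$ and $\Delta=\Delta_{kn}>0$. We claim that for $R>1/2$ with $R\ne1$,
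$$C(\mu_k,\mu_n,\Delta)-(2R-1)\,C(\mu_k,\mu_n,c\Delta)\quad\text{is nonzero and has the sign of }R-1. \tag{B.3}$$
Put $w_k=e^{\eta_k}$. Form the list that contains each $w_r$ exactly $m_r$ times, and delete one copy of $w_k$ and one of $w_n$. Let $E_t$ be the elementary symmetric polynomials of the remaining $M-2$ numbers, with $E_t=0$ unless $0\le t\le M-2$. Then $E_{T-1}>0$. By (1.2),
$$\frac{\mu_k}{1-\mu_k}=w_k\,\frac{E_{T-1}+w_nE_{T-2}}{E_T+w_nE_{T-1}},$$
and likewise with $k$ and $n$ exchanged. Therefore
$$\omega:=\frac{\mu_k(1-\mu_n)}{\mu_n(1-\mu_k)}=e^\Delta\cdot\frac{E_{T-1}+w_nE_{T-2}}{E_{T-1}+w_kE_{T-2}}\cdot\frac{E_T+w_kE_{T-1}}{E_T+w_nE_{T-1}} .$$
On the right, the first fraction is at most $1$ and the second is at most $e^\Delta$. In their product, the numerator exceeds the denominator by $(w_k-w_n)(E_{T-1}^2-E_TE_{T-2})$, which is nonnegative by Newton's inequality. Thus $e^\Delta\le\omega\le e^{2\Delta}$.

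After division by $\mu_n(1-\mu_k)>0$, the expression in (B.3) becomes
$$\frac{\omega-e^\Delta}{e^\Delta-1}-(2R-1)\frac{\omega-e^{c\Delta}}{e^{c\Delta}-1}.$$
This is affine in $\omega$, so it suffices to check the two endpoints. At $\omega=e^\Delta$ it has the sign of $c-1$, which is the sign of $R-1$. At $\omega=e^{2\Delta}$ it equals
$$e^\Delta\Big[1-\frac{(2R-1)\sinh z}{\sinh((2R-1)z)}\Big],\qquad z=\frac\Delta{2R}.$$
This also has the sign of $R-1$, because $\sinh x/x$ increases strictly for $x>0$. So (B.3) holds.

**Step 3: the maximum principle.** By relabelling and (A.8), we may work on the cone $\mathcal C=\{\eta_1\ge\dots\ge\eta_K=0\}$. Define vector-valued functions $x,y$ on $\mathcal C$ by
$$(x,y)=\begin{cases}(\mu^1(\eta),\ \mu^R(c\eta))&\text{if }R>1,\\ (\mu^R(c\eta),\ \mu^1(\eta))&\text{if }1/2<R<1.\end{cases}$$
Put $\delta=x-y$ and $U_r(\eta)=\sum_{k\le r}m_k\delta_k$. These functions are bounded and continuous, and $U_0=U_K=0$. We must prove that $U_r<0$ whenever $\eta_r>\eta_{r+1}$.

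We first show that, with $I=\{1,\dots,r\}$,
$$\eta_r>\eta_{r+1}\ \text{ and }\ U_r(\eta)=\max_{0\le t\le K}U_t(\eta)\quad\Longrightarrow\quad\partial_IU_r>(2R-1)U_r^2. \tag{B.4}$$
Apply (B.2) to $\mu^1(\eta)$ and to $\mu^R(c\eta)$. For the latter, the chain rule gives the factor $cR=2R-1$. By (B.3), in both ranges of $R$,
$$\frac{\partial_IU_r}{2R-1}>\sum_{k\le r<n}m_km_n\{C(x_k,x_n,c\Delta_{kn})-C(y_k,y_n,c\Delta_{kn})\}.$$
Let $\kappa_{kn}=1/(e^{c\Delta_{kn}}-1)>0$. By the second form of (B.1), the right side equals
$$\sum_{n>r}m_n\sum_{k\le r}\kappa_{kn}m_k\delta_k\;-\;\sum_{k\le r}m_k\sum_{n>r}\kappa_{kn}m_n\delta_n\;+\;\{(B+U_r)(B'+U_r)-BB'\},$$
where $B=\sum_{n>r}m_nx_n\ge0$ and $B'=\sum_{k\le r}m_k(1-x_k)\ge0$. We bound the three terms in turn.

For fixed $n$, $\kappa_{kn}$ is nondecreasing in $k\le r$, and $\sum_{t<k\le r}m_k\delta_k=U_r-U_t\ge0$ for all $t<r$. By Abel summation, the first double sum is nonnegative. For fixed $k$, $\kappa_{kn}$ is nonincreasing in $n>r$, and $\sum_{r<n\le t}m_n\delta_n=U_t-U_r\le0$ for all $t>r$. So the second double sum is nonpositive. The term in braces is at least $U_r^2$, because $U_r\ge U_0=0$. This proves (B.4).

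Now suppose that $U_t(\eta^*)=2\gamma>0$ for some $t$ and some $\eta^*\in\mathcal C$. Choose $\epsilon>0$ with $\epsilon\eta_1^*\le\gamma$ and $\epsilon<(2R-1)\gamma^2$. Since the $U_r$ are bounded and continuous, $U_r(\eta)-\epsilon\eta_1$ attains its maximum over $0\le r\le K$ and $\eta\in\mathcal C$. At a maximizer, $U_r(\eta)\ge\gamma$.

By Proposition 1(ii), $\delta$ is constant on each block of tied coordinates, so $U_t$ is monotone in $t$ across a block. We may therefore choose the maximizing $r$ at a boundary of a block. It is neither $0$ nor $K$, because $U_r>0$, so $\eta_r>\eta_{r+1}$. The first $r$ coordinates can then be moved in both directions within $\mathcal C$, and maximality gives $\partial_IU_r=\epsilon$. This contradicts (B.4). Hence $U_t\le0$ on $\mathcal C$ for all $t$.

Finally, suppose that $U_r(\eta)=0$ at a point with $\eta_r>\eta_{r+1}$. This is a global maximum over both $r$ and $\eta$, so $\partial_IU_r=0$, which again contradicts (B.4). Therefore $U_r(\eta)<0$. ∎
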